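# FREQUENTIST RISK OF THE OBJECTIVE SHRINKAGE INVERSE WISHART PRIORS: AN ORACLE INEQUALITY AND THE RANGE OF DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k\times k$ normal covariance matrix is estimated from $m\ge 5k$ observations under Stein's entropy loss. We study the Bayes estimators from the objective shrinkage inverse Wishart priors $\mathrm{SIW}(a,\mathbf 0)$, $0\le a\le1$, which include the reference, modified reference and uniform priors. At every covariance matrix, their risk exceeds that of the best orthogonally equivariant estimator, which knows the true eigenvalues, by at most $Ck^{7/4}(\log k)^2/m$. For the Jeffreys prior, the corresponding excess can be of order $k^2/m$. We also determine, up to constant factors, how large the sample size can be before these priors stop dominating the Jeffreys prior. They dominate it when $5k\le m\le c_1k^2$. When $m\ge C_1k^2$ they do not, and their Bayes estimators are not minimax. The constants are absolute but are not computed. The main tool is an exact identity for the posterior involving a positive definite kernel.

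## 1. Introduction

Let $y_1,\dots,y_m$ be independent $N_k(0,\Sigma_0)$ vectors and let $S=\sum_i y_iy_i'$. Under entropy loss, the Jeffreys prior leads to the estimator $S/m$, whose eigenvalues are too dispersed. Improvements go back to James and Stein [9] and Stein [17]; see also [3, 5, 18].

Yang and Berger [19] obtained shrinkage from a reference prior, which removes the factor $\prod_{i<j}(\lambda_i-\lambda_j)$ from the prior density of the eigenvalues. Berger, Sun and Song [1] embedded that prior in the shrinkage inverse Wishart (SIW) class. In every case of their Table 5, the objective SIW priors have smaller risk than the Jeffreys prior. They also report being puzzled by how hard it is to make an inverse Wishart (IW) prior win. The evidence is numerical, and it raises two questions. How close do these priors come to the best possible shrinkage? Do they improve on the Jeffreys prior at every covariance matrix?

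The closest theoretical work is of three kinds.

- Ledoit and Wolf [13], building on [12], constructed non-Bayesian estimators that are asymptotically optimal under Stein's loss when $k/m$ and the bounded population spectrum converge. Lin and Pan [14] gave rates for nonlinear shrinkage under regularity conditions on the spectrum.
- Kim, Lee, Park and Lee [11] proved posterior convergence rates for a generalized SIW prior in spiked models.
- Yekutieli, Xiang, Wallin and Bogdan [20] describe the best orthogonally equivariant estimator as an oracle Bayes rule, and approach its risk in simulations with a hierarchical prior.

None of these gives a finite-sample risk bound for the SIW priors.

We address both questions for $m\ge5k$, with no assumption on $\Sigma_0$. The first answer is an oracle inequality: no equivariant procedure can beat these priors by more than a vanishing fraction of the minimax risk as $k\to\infty$. The second answer is a threshold. The priors gain at least order $k^3/m^2$ by shrinking the spectrum as a whole, and they can lose order $k/m$ on nearly tied pairs of eigenvalues. Domination therefore ends when $m$ is of order $k^2$.

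The proofs start from the plane rotations that drive the Gibbs samplers of [7] and [1]. Integration by parts along such a rotation produces a kernel that turns out to be positive definite. This bounds a sum of $k^2$ terms by its $k$ diagonal terms, a device due to Onsager [15]. We also use Stein's integration by parts, and a comparison of a Bayes marginal with a maximized likelihood in the manner of Shtarkov [16]. The idea of deriving a regret bound from a likelihood comparison is familiar from normal means problems [10].

Section 2 states the results. Section 3 develops the posterior identities, and Section 4 applies them to the risk. Section 5 describes what remains open. Technical estimates are proved in the Appendix.

## 2. The priors and their risks

### 2.1. Definitions

Throughout, $k\ge2$, $m\ge5k$ and $0\le a\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

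Write $\Sigma=\Gamma\,\mathrm{diag}(\lambda_1,\dots,\lambda_k)\Gamma'$ with unordered eigenvalues. The prior $\mathrm{SIW}(a,\mathbf 0)$ is
$$\prod_i\lambda_i^{-a}\,d\lambda_i\;d\Gamma,$$
where $d\Gamma$ is Haar probability measure on the orthogonal group. The values $a=1$, $1-1/(2k)$ and $0$ give the priors $\pi^R$, $\pi^{\rm MR}$ and $\pi^U$ of [1]. The loss is
$$L_1(\Sigma,\hat\Sigma)=\mathrm{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-k,$$
and its risk is $\mathcal R$. With $E_S$ denoting posterior expectation, the Bayes estimator is $\hat\Sigma_a=(E_S\Sigma^{-1})^{-1}$.

### 2.2. Comparison with all equivariant estimators

Let $\mathcal R^*(\Sigma_0)$ be the smallest risk at $\Sigma_0$ among estimators satisfying $\hat\Sigma(OSO')=O\hat\Sigma(S)O'$ for all orthogonal $O$. The minimizer may depend on the eigenvalues of $\Sigma_0$.

**THEOREM 1.** *For $k\ge2$, $m\ge5k$, $0\le a\le1$ and every positive definite $\Sigma_0$,*
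$$\mathcal R(\Sigma_0,\hat\Sigma_a)\le \mathcal R^*(\Sigma_0)+C\,\frac{k^{7/4}(\log k)^2}{m}.$$

To interpret the remainder, put $\rho_i=k+1-2i$, so that $k^3/4\le|\rho|^2\le k^3/3$. By [9], the constant risk of $S/m$ and the minimax risk are
$$\mathcal R_J=\sum_i\{\log m-E\log\chi^2_{m-i+1}\},\qquad \mathcal R_{\rm mm}=\mathcal R_J+\sum_i\log(1+\rho_i/m).$$
Both are of order $k^2/m$. Averaging a minimax estimator over rotations makes it equivariant without increasing its maximum risk [18]. Pairing $\rho_i$ with $-\rho_i$ then gives
$$\mathcal R^*(\Sigma_0)\le\mathcal R_{\rm mm}\le\mathcal R_J-\frac{k^3}{8m^2}. \tag{2.1}$$

**REMARK 1.** The maximum risk of $\hat\Sigma_a$ is therefore $(1+o(1))\mathcal R_{\rm mm}$ as $k\to\infty$, uniformly in $m\ge5k$. Theorem 1 also applies against every $\mathrm{IW}(\alpha,\beta I)$ prior, even one tuned to $\Sigma_0$. The reverse comparison fails. Take $\Sigma_0=\sigma^2I$, where $\mathcal R^*=0$. The Bayes estimator of a fixed such prior is a multiple of $S+\beta I$, and its limiting risk as $\sigma\to\infty$ is at least $\mathcal R_J$.

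### 2.3. Comparison with the Jeffreys prior

**THEOREM 2.** *There are absolute constants $c,c_1>0$ and $C_1\ge5$ such that the following hold for $k\ge2$ and $0\le a\le1$.*

(a) *If $5k\le m\le c_1k^2$, then $\mathcal R(\Sigma_0,\hat\Sigma_a)\le\mathcal R_J-ck^3/m^2$ for every $\Sigma_0$.*

(b) *If $m\ge C_1k^2$, then $\mathcal R(\Sigma_0,\hat\Sigma_a)\ge\mathcal R_J+ck/m$ for some $\Sigma_0$. In particular, $\hat\Sigma_a$ is not minimax.*

The range in (a) is nonempty only for large $k$.

## 3. Identities for the SIW posterior

### 3.1. Notation

Write $S=V\mathrm{diag}(l)V'$ with $l_1>\dots>l_k$, and put $x_i=\log l_i$. The symbols $P$ and $E$ refer to the joint law of the data and a posterior draw. Set
$$n=m+2a-2,\qquad r=\sqrt{k/m},\qquad w(A)=\|\log(A/m)\|.$$

Let $\gamma_i$ be the columns of $\Gamma$. Put $D_i=\gamma_i'S\gamma_i$ and $\delta_{ij}=\frac12\log(D_i/D_j)$, and let $R$ be the correlation matrix of $\Gamma'S\Gamma$. Under the posterior, $\Gamma$ has density proportional to $\prod_i D_i^{-n/2}$. The ratios $s_i=D_i/\lambda_i$ are independent $\chi^2_n$ variables, independent of $\Gamma$.

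Let $K=S^{1/2}\Sigma^{-1}S^{1/2}$. It has the same eigenvalues as the matrix $(\sqrt{s_is_j}R_{ij})$. By sign symmetry, $E_SK=V\mathrm{diag}(\kappa)V'$ for a vector $\kappa=\kappa(x)$. Thus
$$\hat\Sigma_a=V\mathrm{diag}(l_i/\kappa_i)V',\qquad \sum_i\kappa_i=kn.$$

The matrix $K^0=V'S^{1/2}\Sigma_0^{-1}S^{1/2}V$ has the eigenvalues of the standard Wishart matrix $W=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$. Put $\kappa_i^0=E(K^0_{ii}\mid x)$. Equivariant estimators are diagonal in the basis $V$, with entries depending only on $l$. Conditioning on $l$ shows that the best entries are $l_i/\kappa_i^0$, and that
$$\mathcal R(\Sigma_0,\hat\Sigma_a)-\mathcal R^*(\Sigma_0)=E\sum_i\phi(\kappa_i^0/\kappa_i),\qquad \phi(t)=t-1-\log t. \tag{3.1}$$
The departures from the Jeffreys estimator are $d=\kappa-m\mathbf 1$ and $d^0=\kappa^0-m\mathbf 1$.

We repeatedly use Ostrowski's theorem [8]: for positive definite $A$ and nonsingular $B$, the ratio of the $i$th eigenvalues of $BAB'$ and $BB'$ lies between the extreme eigenvalues of $A$. It shows that $R$ has its eigenvalues in $[e^{-2w(K)},e^{2w(K)}]$. It then shows that the ordered values of $\log D_i$ are within $2w(K)$ of the $x_i$.

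### 3.2. A positive definite kernel

Define
$$U(\delta)=\frac{n}{\cosh^n\delta}\int_0^\delta\cosh^nt\,dt,\qquad H_i=\sum_jU(\delta_{ij}),\qquad J=\sum_{i,j}U'(\delta_{ij}).$$
The function $U$ is the odd solution of
$$U'+nU\tanh\delta=n. \tag{3.2}$$
As $\delta\to\infty$, $U\to1$ and $U'\to0$. Since $\cosh t/\cosh\delta\ge e^{t-\delta}$ for $0\le t\le\delta$, we also have $U(\delta)\ge1-e^{-n\delta}$ for $\delta\ge0$.

**LEMMA 1.** *The function $U'$ is positive definite. Moreover,*
$$J\ge0,\qquad |U'|\le n,\qquad 0\le U\tanh\delta\le2,\qquad |U|\le C\sqrt n,$$
*and $\max_i|H_i|\le C(k+\sqrt{J\log n})$.*

PROOF. Let $g(t)\propto\cosh^{-n}t$ be the density of $\frac12\log s_1-\frac12\log s_2$. Its characteristic function $\psi$ is a squared modulus, so $0\le\psi\le1$.

Consider the odd function $\tilde U(\delta)=\mathrm{p.v.}\int\coth(\delta-t)g(t)\,dt$. Since $g'=-ng\tanh t$,
$$\tilde U'+n\tilde U\tanh\delta=n\int\coth(\delta-t)(\tanh\delta-\tanh t)g(t)\,dt=n\int(1-\tanh\delta\tanh t)g(t)\,dt=n.$$
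Hence $\tilde U=U$. Now use the Fourier formula for the Hilbert transform, together with the identity [4]
$$\coth\delta-\frac1\delta=\int_0^\infty\frac{2\sin(\xi\delta)}{e^{\pi\xi}-1}\,d\xi.$$
They give
$$U(\delta)=\int_0^\infty\coth(\pi\xi/2)\psi(\xi)\sin(\xi\delta)\,d\xi .$$
Differentiating proves positive definiteness, so $|U'|\le U'(0)=n$. It also gives
$$J=\int_0^\infty\xi\coth(\pi\xi/2)\psi(\xi)\Big|\sum_jD_j^{\mathrm i\xi/2}\Big|^2d\xi\ge0.$$
Equation (3.2) yields $U\tanh\delta\le2$. Therefore $|U|\le\min(n|\delta|,2/|\tanh\delta|)\le C\sqrt n$.

For $H_i$, split the Fourier integral at $\xi=1$. On $[0,1]$ we have $\coth(\pi\xi/2)\psi(\xi)=2/(\pi\xi)+O(1)$. The sine integral is bounded, so this part is $O(k)$. By Cauchy–Schwarz, the other part is at most $C\{J\int_1^\infty\psi(\xi)\xi^{-1}d\xi\}^{1/2}$. The last integral is at most $\log n+1$, because $\psi\le1$ and $\int_0^\infty\xi\psi\,d\xi\le U'(0)=n$. □

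### 3.3. Rotating two eigenvectors

**LEMMA 2.** *Let $i\ne j$.*

(a) $n^2E_SR_{ij}^2=n-E_SU'(\delta_{ij})$. *Consequently $E_S\sum_{i\ne j}R_{ij}^2\le k^2/n$.*

(b) *If the event $A$ is invariant under rotations of $(\gamma_i,\gamma_j)$ in their plane, then $E_S(R_{ij}^41_A)\le12n^{-2}E_S1_A$.*

(c) *If $T=V\mathrm{diag}(\tau)V'$, then $\tau\cdot(\kappa-n\mathbf 1)=E_S\sum_i(\gamma_i'T\gamma_i)H_i$.*

PROOF. Rotate with velocities $\dot\gamma_i=\gamma_j/2$ and $\dot\gamma_j=-\gamma_i/2$. Write $\delta=\delta_{ij}$ and $\varrho=R_{ij}$. Then
$$\dot\delta=\varrho\cosh\delta,\qquad \dot\varrho=-(1-\varrho^2)\sinh\delta,$$
and the log posterior density has derivative $n\varrho\sinh\delta$. For smooth $G$, the function $\dot G+nG\varrho\sinh\delta$ therefore has conditional mean zero on each rotation orbit.

Take $G=\varrho^pU(\delta)/\cosh\delta$. By (3.2), the function with mean zero is
$$\varrho^{p+1}\{n+(p-1)U\tanh\delta\}-p\varrho^{p-1}U\tanh\delta.$$
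The case $p=1$ gives the identity in (a), and $J\ge0$ gives its consequence. The cases $p=1,3$, with $0\le U\tanh\delta\le2$, give (b).

For (c), put $T_{ij}=\gamma_i'T\gamma_j$ and take $G=T_{ij}U(\delta)$. This gives
$$2nE_S(T_{ij}R_{ij}\cosh\delta_{ij})=E_S\{(T_{ii}-T_{jj})U(\delta_{ij})\}.$$
Since $E_S\Sigma^{-1}=nE_S\sum_i\gamma_i\gamma_i'/D_i$,
$$\tau\cdot(\kappa-n\mathbf 1)=nE_S\sum_{i\ne j}\frac{(\gamma_i'S\gamma_j)T_{ij}}{D_i}=2nE_S\sum_{i<j}T_{ij}R_{ij}\cosh\delta_{ij}.$$
Summing the previous identity over $i<j$ proves (c). □

### 3.4. A risk identity

**LEMMA 3.** *We have $|\kappa-n\mathbf 1|^2\le kn(k+2)$. For every $\Sigma_0$,*
$$E\{d\cdot(d^0-d)\}=EJ-kn-k(m-n)^2\ge EJ-k(m+2). \tag{3.3}$$

PROOF. By Lemma 2(a),
$$E_S\mathrm{tr}K^2=kn(n+2)+n^2\sum_{i\ne j}E_SR_{ij}^2=kn(n+k+2)-E_SJ.$$
Jensen's inequality gives the first assertion.

Let $Y$ be the $m\times k$ data matrix. Put $\Omega=E_S\Sigma^{-1}$ and $Z=\Sigma^{-1}-\Omega$. Then
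$$\frac{\partial S}{\partial Y_{\alpha j}}=e_jy_\alpha'+y_\alpha e_j',\qquad \frac{\partial\Omega}{\partial Y_{\alpha j}}=-E_S\{Z\,(y_\alpha'Ze_j)\}.$$
The field $Y\mapsto Y\Omega S$ therefore has divergence
$$(m+k+1)\mathrm{tr}(\Omega S)-E_S\mathrm{tr}(SZSZ)=(m+k+1)kn-E_S\mathrm{tr}K^2+|\kappa|^2.$$
Almost every coordinate line avoids the rank-deficient matrices. For fixed $k,m$, the field is $O(\sqrt{l_1})$ and its derivatives are $O(\sqrt{l_1/l_k})$, which is integrable. Gaussian integration by parts thus equates the expected divergence with $E\,\mathrm{tr}(\Sigma_0^{-1}S\Omega S)=E(\kappa\cdot\kappa^0)$. Hence
$$E\{\kappa\cdot(\kappa^0-\kappa)\}=kn(m-n-1)+EJ.$$
Subtracting $mE\sum_i(\kappa_i^0-\kappa_i)=km(m-n)$ gives the equality in (3.3). The inequality follows from $0\le m-n\le2$. □

## 4. Comparing risk functions

### 4.1. Three estimates

For $v\in\mathbb R^k$, write $v^{[ij]}=(v_i-v_j)/(x_i-x_j)$, with $v^{[ii]}=0$. When $x+v$ has strictly decreasing coordinates, put
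$$F(v)=\sum_{i<j}\log\frac{\sinh\{(x_i-x_j+v_i-v_j)/2\}}{\sinh\{(x_i-x_j)/2\}}.$$
The next three lemmas are proved in the Appendix. The first says that the SIW rule and the oracle obey the same variational inequality.

**LEMMA 4.** *There is a function $\mathcal L(x)\ge0$ with $E\mathcal L\le Ck\log k$ such that, for all such $v$ with $\max_i|v_i|\le1$,*
$$F(v)\le\mathcal L+\tfrac12(\kappa-n\mathbf 1)\cdot v+\tfrac12\sum_i\kappa_iv_i^2, \tag{4.1}$$
$$F(v)\le\mathcal L+\tfrac12(\kappa^0-m\mathbf 1)\cdot v+\tfrac12\sum_i\kappa^0_iv_i^2. \tag{4.2}$$

These inequalities hold pointwise, so $v$ may depend on $x$. The second lemma reduces entropy loss to quadratic expressions. Put $\Delta=E(|d|^2-2d\cdot d^0)$.

**LEMMA 5.** (a) *We have*
$$\mathcal R(\Sigma_0,\hat\Sigma_a)-\mathcal R^*(\Sigma_0)\le Cm^{-2}E|d-d^0|^2+Ck^{7/4}(\log k)^2/m.$$

(b) *For $0<\eta\le1/2$ there are constants $c_\eta,C_\eta>0$ such that, if $m\ge C_\eta k\log k$,*
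$$\Big|\mathcal R(\Sigma_0,\hat\Sigma_a)-\mathcal R_J-\frac{\Delta}{2m^2}\Big|\le \frac{C\eta E|d|^2}{m^2}+C_\eta e^{-c_\eta m}.$$

The third lemma smooths the oracle without any condition on the population spectrum.

**LEMMA 6.** *There is a vector $z=z(x)$ such that*
$$|z_i|\le5r,\qquad |z^{[ij]}|\le C\sqrt k,\qquad \sum_{i,j}|z^{[ij]}|\le Ck^2,\qquad E|d^0-mz|^2\le Cmk^{7/4}\log k.$$

### 4.2. Proof of Theorem 1

By (3.3), $E|d^0-d|^2\le E\{d^0\cdot(d^0-d)\}+k(m+2)$. Write $d^0=(d^0-mz)+mz$ and apply $2u\cdot v\le|u|^2+|v|^2$ to the first part. This gives
$$E|d^0-d|^2\le E|d^0-mz|^2+2mE\{z\cdot(\kappa^0-\kappa)\}+2k(m+2). \tag{4.3}$$

Take $\theta=ck^{-3/4}$, with $c$ so small that $\theta|z_i|\le1$ and $\theta|z^{[ij]}|\le1/2$. We have $\sinh(u+v)\sinh(u-v)=\sinh^2u-\sinh^2v$, and $|\sinh(tu)|\le|t\sinh u|$ for $|t|\le1$. Therefore
$$F(\theta z)+F(-\theta z)\ge-2\theta^2\sum_{i<j}(z^{[ij]})^2\ge-C\theta^2k^{5/2}.$$
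Add (4.1) at $\theta z$ and (4.2) at $-\theta z$. Since $E\sum_i(\kappa_i+\kappa_i^0)z_i^2\le50k^2$, we obtain
$$E\{z\cdot(\kappa^0-\kappa)\}\le 4E\mathcal L/\theta+C\theta k^{5/2}+Ck\le Ck^{7/4}\log k.$$
Now (4.3) and Lemma 6 give $E|d-d^0|^2\le Cmk^{7/4}\log k$. Lemma 5(a) completes the proof. □

### 4.3. Proof of Theorem 2(a)

By taking $c_1$ small, we may assume that $k$ is large and $m\le k^2$. Fix $\eta$ so that $C\eta\le1/4$ in Lemma 5(b). If $m\le C_\eta k\log k$, the result follows from Theorem 1 and (2.1).

For larger $m$, Lemma 5(b) and (3.3) give
$$\mathcal R(\Sigma_0,\hat\Sigma_a)-\mathcal R_J\le\frac{-\frac14E|d|^2-EJ+k(m+2)}{m^2}+Ce^{-cm}.$$
Here $k(m+2)\le2c_1k^3$ and $|d|\ge|\kappa-n\mathbf 1|$. If $EJ\ge k^3$, we are done. It remains to assume $EJ\le k^3$ and prove
$$E|\kappa-n\mathbf 1|\ge ck^{3/2}, \tag{4.4}$$
with $c$ independent of $c_1$.

Apply (4.1) with $v=\theta\rho/m$, where $0<\theta\le m/k$. Concavity of $\log\sinh$ gives
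$$(\kappa-n\mathbf 1)\cdot\rho\ge\sum_{i<j}(\rho_i-\rho_j)\coth\Big(\frac{x_i-x_j}2+\frac{\theta k}m\Big)-\theta k^3-\frac{2m\mathcal L}\theta. \tag{4.5}$$
The sum is at least $|\rho|^2$. Taking $\theta=1/8$ proves (4.4) when $m\le c_0k^2/\log k$, for a small absolute constant $c_0$.

Now suppose $m>c_0k^2/\log k$. Put $s=1/\log k$, $i_1=\lceil k/4\rceil$ and $i_2=k+1-i_1$. Let $A$ be the event $x_{i_1}-x_{i_2}\le s$.

*On $A$.* Take $\theta$ to be a small multiple of $\log k$. Then $\theta k/m\le s/2$, and the pairs $i_1\le i<j\le i_2$ contribute at least $ck^3\log k$ to (4.5). Hence
$$E(|\kappa-n\mathbf 1|1_A)\ge ck^{3/2}P(A)-Cm/\sqrt k. \tag{4.6}$$

*On $A^c$.* Let $\bar x=(x_{i_1}+x_{i_2})/2$ and $h(l)=\tanh\{(\log l-\bar x)/s\}$. Lemma 2(c), with $T=h(S)$, gives
$$\sqrt k\,|\kappa-n\mathbf 1|\ge E_S\sum_iT_{ii}H_i,\qquad T_{ii}=\gamma_i'T\gamma_i.$$
Because $l^2|h''(l)|\le Cs^{-2}$,
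$$|h(l)-h(D)-h'(D)(l-D)|\le Cs^{-2}\phi(l/D).$$
Average this at $D=D_i$, $l=l_p$ with the doubly stochastic weights $(V'\Gamma)_{pi}^2$. The linear terms vanish, and summing over $i$ gives
$$\sum_i|T_{ii}-h(D_i)|\le-Cs^{-2}\log\det R.$$

By (A.2) and Lemma 7 in the Appendix, $w(K)\le C\sqrt{k\log m/m}$ outside an event of probability $m^{-10}$. That exceptional event is negligible, since $|H_i|\le Ck\sqrt n$. Outside it, two facts hold.

First, $-\log\det R\le Ckw(K)^2\le C\log^2k$, because $\mathrm{tr}R=k$.

Second, at least $k/4$ of the $\log D_i$ exceed $\bar x+s/4$, and at least $k/4$ are below $\bar x-s/4$. Thus
$$\sum_ih(D_i)H_i=\sum_{i<j}\{h(D_i)-h(D_j)\}U(\delta_{ij})\ge ck^2,$$
since every term is nonnegative and $U(\delta)\ge1/2$ for $\delta\ge s/4$.

The bound on $\max_i|H_i|$ in Lemma 1 now gives
$$\sqrt k\,E(|\kappa-n\mathbf 1|1_{A^c})\ge ck^2P(A^c)-C\big(k+\sqrt{EJ\,\log k}\big)\log^4k.$$
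The last term is $o(k^2)$. Together with (4.6), this proves (4.4) for small $c_1$. □

### 4.4. Proof of Theorem 2(b)

Lemma 2(c) with $\tau=\kappa-n\mathbf 1$ gives $|\kappa-n\mathbf 1|^2\le E_S|H|^2$. Also $|d|^2=|\kappa-n\mathbf 1|^2+k(m-n)^2$. The equality in (3.3) therefore yields
$$\Delta\ge E\Big\{-|H|^2-2\sum_{i\ne j}U'(\delta_{ij})\Big\},\qquad E|d|^2\le E|H|^2+4k. \tag{4.7}$$

Put $\Psi=-U^2-2U'$, so that $\Psi\ge-Cn$. As $n\to\infty$, $n^{-1/2}U(s/\sqrt n)$ converges locally uniformly, together with its derivative, to
$$e^{-s^2/2}\int_0^se^{u^2/2}du=s^{-1}+s^{-3}+O(s^{-5}).$$
The limit of $\Psi(s/\sqrt n)/n$ is thus $s^{-2}+O(s^{-4})$. For large fixed $t$ and $n\ge n_0(t)$, it follows that
$$\Psi(\delta)\ge n/(8t^2)\qquad\text{when } t/2\le\sqrt n|\delta|\le2t. \tag{4.8}$$

Let $\Sigma_0$ be diagonal with blocks $N^{-b}\mathrm{diag}(e^{2t/\sqrt n},1)$, $b=1,\dots,\lfloor k/2\rfloor$. If $k$ is odd, add a last entry $N^{-\lceil k/2\rceil}$. Below, $o(1)$ refers to $N\to\infty$ with $k,m,t$ fixed.

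Let $B=\{w(W)\le1/4,\ w(K)\le1/4\}$. For large $C_1$, (A.2) and Lemma 7 give $P(B^c)\le Ce^{-cm}$, uniformly in $N$. On $B$, both $W/m$ and $R$ have eigenvalues in $[1/2,2]$. The ordered $D_i$ are then within a factor 4 of the eigenvalues of $m\Sigma_0$, so they fall into corresponding pairs. Let $\delta_b\ge0$ be the half log ratio in pair $b$.

The two values of $H_i$ in that pair are $\pm U(\delta_b)+q_b+o(1)$, where $q_b$ is an integer with $|q_b|\le k$. Hence (4.7) gives
$$\Delta\ge2E\Big\{1_B\sum_b\Psi(\delta_b)\Big\}-k^3-C-o(1),\qquad E|d|^2\le Ckm+o(1). \tag{4.9}$$

We next locate the $\delta_b$. For a symmetric matrix $A$ with eigenvalues in $[1/2,2]$, partitioned into these blocks, define
$$e_b(A)=\|A_{bb}-I\|+\sum_{i\in b,\,j\notin b}A_{ij}^2.$$
Write $A=L\,\mathrm{diag}(A^{(b)})L'$ with $L$ unit lower block triangular. The Schur complements satisfy $\|\log A^{(b)}\|\le4e_b(A)$. Suppose $G$ is positive diagonal and the ratios of its entries in later blocks to those in earlier blocks tend to zero. Then $G^{1/2}LG^{-1/2}=I+o(1)$, uniformly in $A$. By Ostrowski's theorem, the $b$th pair of log eigenvalues of $G^{1/2}AG^{1/2}$ is within $4e_b(A)+o(1)$ of the corresponding pair for $G$.

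Apply this to $S=\Sigma_0^{1/2}W\Sigma_0^{1/2}$ and to $\Gamma'S\Gamma=\mathrm{diag}(D)^{1/2}R\,\mathrm{diag}(D)^{1/2}$. On $B$,
$$|\delta_b-t/\sqrt n|\le4\{e_b(W/m)+e_b(R)\}+o(1). \tag{4.10}$$

For $W/m$, the first term of $e_b$ has fourth moment $O(m^{-2})$, and the second has mean $O(k/m)$. On $B$, the same bounds hold for $R$ on average over $b$. The bound for the second term follows from Lemma 2(a). For the first term, apply Lemma 2(b) to the event that the compression of $S$ to $\mathrm{span}(\gamma_i,\gamma_j)$ has condition number at most 200. On $B$, for large $N$ and $n$, this event occurs exactly when $i$ and $j$ form a pair.

By (4.10) and Markov's inequality, the expected fraction of pairs outside the range in (4.8) is at most $C(t^{-4}+k/\sqrt m)$. Therefore
$$\Delta\ge2\lfloor k/2\rfloor n\Big\{\frac1{8t^2}-\frac C{t^4}-\frac{Ck}{\sqrt m}\Big\}-k^3-C-o(1).$$
Choose $t$ large, then $\eta$ small relative to $t^{-2}$, then $C_1$ large, and finally $N$ large. We obtain $\Delta\ge ckm/t^2$. Lemma 5(b) and the second part of (4.9) finish the proof. □

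## 5. Generalizations

The results cover the improper priors $\mathrm{SIW}(a,\mathbf 0)$ with $0\le a\le1$, the loss $L_1$ and the range $m\ge5k$. They do not cover the proper SIW priors, the losses $L_2$ and $L_3$ of [1], or low rank learning. Table 5 of [1] uses $L_2$ with $k=5$ and $20$, so our theorems do not certify its entries.

We do not claim that the exponent $7/4$ is optimal. By Theorem 2(b) and (2.1), no bound of smaller order than $k/m$ can hold throughout the range of Theorem 1. We also leave open whether $\hat\Sigma_a$ fails to be exactly minimax when $m<C_1k^2$.

## APPENDIX

### A.1. Marginal densities and the proof of Lemma 4

We use two standard facts about an $m'\times k$ standard Gaussian matrix.

- Its singular values lie in $[\sqrt{m'}-\sqrt k-t,\ \sqrt{m'}+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ [2].
- Its least singular value is below $t$ with probability at most $\{e\sqrt{m'}\,t/(m'-k+1)\}^{m'-k+1}$ [6, Proposition A.3].

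Let $W_{m'}$ be the corresponding Wishart matrix. For an event $A$ defined by eigenvalues, set
$$P^*(A)=\max_{m'\in\{m-2,m\}}P(W_{m'}\in A).$$
Put $\nu=(m-k-1)/2$, so that $\nu\ge0.35m\ge1.75k$. The second fact for the lower tail and the first for the upper tail give
$$P^*(w>u)\le2e^{-\nu(u-3)},\qquad u\ge3. \tag{A.1}$$
Using the first fact for small deviations, and (A.1) for large ones, gives
$$P^*(w>Cr+t)\le Ce^{-cm\min(t,t^2)},\qquad t\ge0. \tag{A.2}$$
In particular, the $L^k$ norm of $w(W_{m'})$ is at most $Cr$.

All quantities of interest are invariant, so we may replace $\Sigma_0$ by a Haar rotation of it. Let $Q$ be the $\sigma$-finite joint measure of $(\Sigma,S)$ under the prior with $a=1$, multiplied by $\det(K/m)^{a-1}$. Its conditional law given $S$ is the $\mathrm{SIW}(a,\mathbf 0)$ posterior.

Under $Q$, the vector $\log\lambda$ and the spectrum of $K$ have a product measure. The first factor is Lebesgue measure. The second is the spectral law of $W_m$ weighted by $\det(W_m/m)^{a-1}$, and it is at most $C^kP^*$. Indeed, the weight is at most $1+\det(W_m/m)^{-1}$. Weighting by the latter term gives the law of $W_{m-2}$ times $\prod_{i\le k}m/(m-i-1)\le2^k$.

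Let $p$ and $q$ be the densities of $x$ under $P$ and $Q$. Up to a common function of $S$, the two densities of $S$ are Haar integrals of
$$\prod_i\lambda_{0i}^{-m/2}e^{-D_i/(2\lambda_{0i})}\qquad\text{and}\qquad\det(S/m)^{a-1}\prod_i\Gamma(n/2)(2/D_i)^{n/2}.$$
Here $\lambda_{0i}$ are the eigenvalues of $\Sigma_0$ and $\Gamma(n/2)$ is the gamma function. Maximize the first expression over the $\lambda_{0i}$. By Stirling's and Hadamard's inequalities, the ratio of the two expressions is at most
$$\{e^{-m/2}(m/2)^{n/2}/\Gamma(n/2)\}^k(\det R)^{1-a}\le m^{k/2}.$$
Thus
$$p\le m^{k/2}q. \tag{A.3}$$

PROOF OF LEMMA 4. The Wishart eigenvalue density gives
$$q(x)\propto e^{n\sum_ix_i/2}\prod_{i<j}\sinh\{(x_i-x_j)/2\}\,M(l),$$
where $M(l)$ is the prior integral of $\det(\Sigma)^{-m/2}\exp\{-\mathrm{tr}(\Sigma^{-1}\mathrm{diag}\,l)/2\}$. The function $\log M$ is convex in $l$, with partial derivatives $-\kappa_i/(2l_i)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
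$$\log\frac{q(x+v)}{q(x)}\ge F(v)-\tfrac12(\kappa-n\mathbf 1)\cdot v-\tfrac12\sum_i\kappa_iv_i^2. \tag{A.4}$$
The same argument applies to $p$, with $(\kappa^0,m)$ in place of $(\kappa,n)$.

We next bound $q$ uniformly. Consider decreasing vectors $v$ with $\max_i|v_i|\le(mk)^{-1/2}$. They fill a set of volume $(2/\sqrt{mk})^k/k!$. For these vectors $F(v)\ge0$, so Lemma 3 and (A.4) give $q(x+v)\ge e^{-Ck}q(x)$.

On the other hand, if the sample log eigenvalues equal such an $x+v$, Ostrowski's theorem places the ordered $\log(m\lambda_i)$ within $r+w(K)$ of the $x_i$. By the product structure of $Q$ and (A.2), this event has $Q$-measure at most $k!(Cr)^k$. Comparing the two estimates gives $q\le(Ck^3)^k$ everywhere.

Define $\mathcal L(x)=\log\{(Ck^3\sqrt m)^k/p(x)\}$ with the same $C$. By (A.3), it is nonnegative and bounds both $\log\{q(x+v)/q(x)\}$ and $\log\{p(x+v)/p(x)\}$. This proves (4.1) and (4.2).

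Finally, each coordinate of $\sqrt m\,x$ has variance at most $mEw(W)^2\le Ck$. The differential entropy of $\sqrt m\,x$ is therefore at most $(k/2)\log(Ck)$. Hence $E\mathcal L\le Ck\log k$. □

**LEMMA 7.** *For every event $A$ defined by eigenvalues and every $u\ge3$,*
$$P(K\in A)\le(Ck\sqrt m\,u)^k\{P^*(A)+e^{-\nu(u-3)}\}.$$

PROOF. If $w(K)\le u$ and $w(W)\le u$, the ordered $\log\lambda_i$ are within $2u$ of the ordered $\log\lambda_{0i}$. This confines $\log\lambda$ to a set of volume at most $k!(4u)^k$. By (A.3) and the product structure of $Q$,
$$P\{K\in A,\ w(K)\le u,\ w(W)\le u\}\le(Ck\sqrt m\,u)^kP^*(A). \tag{A.5}$$
Apply this with $u+j+1$ in place of $u$ to each shell $u+j<w(K)\le u+j+1$, $j\ge0$, and use (A.1). The resulting bounds decrease geometrically, so
$$P\{w(K)>u\}\le(Ck\sqrt m\,u)^ke^{-\nu(u-3)}. \tag{A.6}$$
Combining (A.1), (A.5) and (A.6) proves the lemma. □

### A.2. Proof of Lemma 5

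Put $u_0=(k/\nu)\log(k\sqrt m\log m)+C$ with $C$ large. Then (A.6) gives $P\{w(K)>u_0+t\}\le e^{-3t}$. Since $k/\nu\le2k/(4k-1)$ and $k/\nu\le3k/m$,
$$\|e^{w(K)}\|_{L^2}\le C(k\sqrt m\log m)^{k/\nu}\le Ck^{3/4}\log k. \tag{A.7}$$
We also have $m/\kappa_i\le E_Se^{w(K)}$ and $\kappa_i\le km$. Each fixed moment of $\kappa_i^0/m$ is bounded, and $m/\kappa_i^0$ is bounded in $L^2$ by (A.1). Thus $\kappa_i^0/\kappa_i$, $\kappa_i/\kappa_i^0$ and $\log(\kappa_i/m)$ have $L^{3/2}$ norms polynomial in $k$. By Hölder's inequality, events of probability $Ce^{-cm}$ contribute exponentially small amounts below.

(a) The eigenvalues of $W$ lie in $[m/4,4m]$ with probability at least $1-Ce^{-cm}$. Markov's inequality, applied to conditional expectations given $x$, shows that all $\kappa_i^0$ lie in $[m/8,8m]$ with probability at least $1-Ce^{-cm}$. On this event, $\phi(t)\le(t-1)^2/t$ gives
$$\phi(\kappa_i^0/\kappa_i)\le128\{m^{-2}(\kappa_i^0-\kappa_i)^2+\zeta(\kappa_i)\},\qquad \zeta(t)=\Big(\frac m{16t}-1\Big)_+.$$
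Let $N_0$ count the eigenvalues of $K$ below $m/16$. Since $\zeta$ is convex,
$$E\sum_i\zeta(\kappa_i)\le E\,\mathrm{tr}\,\zeta(K)\le\|N_0\|_{L^2}\|e^{w(K)}\|_{L^2}.$$

Let $\sigma_i$ be the singular values of the Gaussian matrix defining $W_{m'}$. The function $\{\sum_i(0.35\sqrt m-\sigma_i)_+^2\}^{1/2}$ is 1-Lipschitz in Frobenius norm and has median zero for large $m$. It is at least $0.1\sqrt{jm}$ when $j$ eigenvalues are below $m/16$. Gaussian concentration therefore gives $P^*(N_0\ge j)\le Ce^{-cjm}$. Lemma 7 with $u=3+j$ yields
$$P(N_0\ge j)\le m^{Ck}e^{-cjm},\qquad1\le j\le k.$$
Hence $\|N_0\|_{L^2}\le Ck\log k/m$ when $m\le C'k\log k$. For larger $m$ it is at most $Ce^{-cm}$, provided $C'$ is large. Part (a) follows from (3.1) and (A.7).

(b) For $m\ge C_\eta k\log k$, (A.2) and Lemma 7 with $u=4$ give $P\{w(K)>\eta/4\}\le Ce^{-c_\eta m}$. The same bound holds for $W$. We have $|d_i|/m\le E_S(e^{w(K)}-1)$, and similarly for $d_i^0$. Markov's inequality and (A.7) then show that all $|d_i|$ and $|d_i^0|$ are at most $\eta m$, outside an event of exponentially small probability.

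With $\alpha_i=d_i/m$ and $\beta_i=d_i^0/m$,
$$\mathcal R(\Sigma_0,\hat\Sigma_a)-\mathcal R_J=E\sum_i\Big\{\log(1+\alpha_i)-\frac{(1+\beta_i)\alpha_i}{1+\alpha_i}\Big\}.$$
When $|\alpha_i|,|\beta_i|\le\eta$, the summand is $\alpha_i^2/2-\alpha_i\beta_i+O(\eta\alpha_i^2)$. This proves (b). □

### A.3. Proof of Lemma 6

With probability at least $1-2e^{-ck}$, we have $\|W-mI\|\le3\sqrt{mk}$. Also $E\|W-mI\|^4\le C(mk)^2$. Therefore the event
$$G=\{E(\|W-mI\|^2\mid x)\le10mk\}$$
has probability at least $1-Ce^{-ck}$, and $E(|d^0|^21_{G^c})\le Cmk^2e^{-ck}$. Set $z=0$ on $G^c$. From now on fix $x\in G$, where $|d_i^0|\le\sqrt{10}\,mr$ and $\kappa_i^0\le3m$.

*Step 1. Regularity of the oracle.* Give the columns of $V$ random signs. Conditionally on $l$, the matrix $X=V'\Sigma_0^{-1}V$ then has density proportional to $\exp(-\sum_il_iX_{ii}/2)$ on its conjugation orbit. Integration by parts along rotations in the $(i,j)$ plane gives
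$$(l_i-l_j)E(X_{ij}^2\mid l)=E(X_{jj}-X_{ii}\mid l).$$
With $B_{ij}=E\{(K^0_{ij})^2\mid l\}$, this reads
$$\kappa_i^0-\kappa_j^0=(\kappa_j^0-B_{ij})(e^{x_i-x_j}-1). \tag{A.8}$$
Moreover, $B_{ij}\ge0$ and $\sum_{j\ne i}B_{ij}\le10mk$.

Define $b_i=m^{-1}\sum_j\tanh\{(x_i-x_j)/2\}$ and $f=d^0/m-b$. Then $|b_i|\le r^2$ and $|b^{[ij]}|\le1$. Use (A.8) when $|x_i-x_j|\le1$, and the bound on $d_i^0$ otherwise. This gives, for all $i,j$,
$$|f_i|\le4r,\qquad f^{[ij]}\le C,\qquad\sum_j|f^{[ij]}|\le Ck. \tag{A.9}$$

*Step 2. Sparse parts of the spectrum.* Put $\epsilon=k^{-1/4}$ and
$$A(u)=\sum_j\frac r{r+|u-x_j|},\qquad \chi_i=\min\Big\{1,\Big(2-\frac{A(x_i)}{\epsilon k}\Big)_+\Big\}.$$
Since $|A'|\le A/r$, we have $|\chi^{[ij]}|\le2/r$. Take $v_i=-\theta\chi_if_i$ for a small absolute constant $\theta$. By (A.9),
$$(v^{[ij]})_-\le\frac{C\theta r}{r+|x_i-x_j|}\le\frac12,$$
and $v^{[ij]}=0$ unless $\chi_i>0$ or $\chi_j>0$.

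Write $\log\sinh=\log\cosh+\log\tanh$. The first term is convex. The second is increasing, with derivative at most $1/u$ at $u>0$. Therefore
$$F(v)\ge\frac m2\,b\cdot v-2\sum_{i<j}(v^{[ij]})_-\ge\frac m2\,b\cdot v-C\epsilon k^2.$$
Compare this with (4.2), using $\kappa_i^0\le3m$ and $\theta\le1/6$. We obtain
$$m\sum_i\chi_if_i^2\le C(\mathcal L+\epsilon k^2). \tag{A.10}$$

*Step 3. Interpolation.* Partition the line into fine cells of length $h=r/\lceil\sqrt k\rceil$, grouped into coarse cells of length $r$. At each fine grid point, take the value $f_j$ of a nearest $x_j$. Interpolate linearly, and let $\bar f_i$ be the resulting value at $x_i$. Then $|\bar f_i|\le4r$ and $|\bar f^{[ij]}|\le C\sqrt k$.

For a fine cell $I$, let $o(I)$ be the oscillation of the $f_j$ over the points in the closure of $I$ and its two neighbors. Write $o_i=o(I)$ when $x_i\in I$. By construction,
$$|\bar f_i-f_i|\le o_i,\qquad|\bar f^{[ij]}|\le|f^{[ij]}|+\frac{o_i+o_j}{\max(h,|x_i-x_j|)}.$$
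Let $p,q$ be indices attaining the oscillation $o_i$. For every $j$, we have $o_i\le|f_p-f_j|+|f_q-f_j|$. Both $|x_p-x_j|$ and $|x_q-x_j|$ are at most $3\max(h,|x_i-x_j|)$. The last bound in (A.9) thus gives
$$\sum_j\frac{o_i}{\max(h,|x_i-x_j|)}\le Ck.$$
Consequently,
$$\sum_{i,j}|\bar f^{[ij]}|\le Ck^2,\qquad o(I)\,\#\{i:x_i\in I\}\le Ckh. \tag{A.11}$$

The first two bounds in (A.9) show that the total variation of $f$, along the points in any interval of length $3r$, is at most $Cr$. Hence $\sum_Io(I)\le Cr$ within each coarse cell.

If a coarse cell contains a point with $\chi_i<1$, then $A\ge\epsilon k/2$ throughout that cell. Points farther than $4r/\epsilon$ from $u$ contribute at most $\epsilon k/4$ to $A(u)$. The remaining part of $A$ has integral $2kr\log(1+4/\epsilon)$. There are therefore at most $C\epsilon^{-1}\log k$ such coarse cells. By (A.11),
$$\sum_i(1-\chi_i)(f_i-\bar f_i)^2\le Ckhr\epsilon^{-1}\log k\le\frac{Ck^{7/4}\log k}m. \tag{A.12}$$

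Finally, set $z_i=b_i+(1-\chi_i)\bar f_i$. The three pointwise assertions follow from the bounds on $b$, $\chi$ and $\bar f$. By convexity,
$$|d^0-mz|^2\le m^2\sum_i\{\chi_if_i^2+(1-\chi_i)(f_i-\bar f_i)^2\}.$$
Taking expectations in (A.10) and using (A.12) proves the last assertion. □
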